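\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=red]{hyperref}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\tF}{{\rm F}}
\newcommand{\dist}{{\rm dist}}
\newcommand{\tr}{{\rm tr}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\argmax}{\mathop{\rm arg\max}}
\allowdisplaybreaks

\begin{document}

\title{An all-or-nothing transition for Varimax\\ with many independent sub-Gaussian factors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

Rohe and Zeng \cite{RZ} showed that principal component analysis followed by Varimax rotation \cite{Kaiser} estimates a fixed number of independent leptokurtic factors. In their discussion of that paper, Han and Zhang \cite{HZ} let the number $k$ of factors grow and the kurtosis $\kappa$ approach $3$. They proved that $n\gtrsim\max\{k\log n/(\kappa-3)^2,\ k^2\log^2n/(\kappa-3)\}$ observations suffice, showed that Varimax fails below the order $k^2$, and asked for the tight condition.

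This note finds that condition, including its constant, for i.i.d.\ sub-Gaussian factors with $\kappa-3\gg(\log k)^3/k$ and $k\le n\le{\rm poly}(k)$. The global Varimax solution changes abruptly at
\[
n=\Big(\frac{8}{3\pi}\Big)^4\frac{k^2}{\kappa-3}\approx 0.519\,\frac{k^2}{\kappa-3}.
\]
Above this sample size it is consistent, and its error is the one predicted by fixed-dimensional asymptotics. Below it, almost every fitted axis is nearly orthogonal to all the true axes and attaches itself to a single observation.

We work in the model of \cite{HZ}. The factor matrix $Z\in\bbR^{n\times k}$ has i.i.d.\ entries with
\begin{equation}\label{eq:model}
\bbE Z_{ij}=\bbE Z_{ij}^3=0,\qquad \bbE Z_{ij}^2=1,\qquad \bbE Z_{ij}^4=\kappa>3,\qquad \bbE e^{\lambda Z_{ij}}\le e^{c_0\lambda^2}\quad(\lambda\in\bbR).
\end{equation}
Their law may depend on $k$, but $c_0$ is fixed. All limits are taken as $k\to\infty$ with
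\begin{equation}\label{eq:regime}
k\le n\le k^{C_0}\qquad\text{and}\qquad k(\kappa-3)/\log^3k\to\infty,
\end{equation}
where $C_0$ is any constant. We observe $\hat Z=ZR^*$ for an unknown $R^*$ in the orthogonal group $\mathcal O(k)$, and take any
\[
\hat R\in\argmax_{R\in\mathcal O(k)}\sum_{i=1}^n\sum_{j=1}^k(\hat ZR^\top)_{ij}^4 .
\]
The rows of $\hat Z$ are the \emph{observations} and the rows of $\hat R$ are the \emph{fitted axes}. With $\mathcal P(k)$ the set of signed permutation matrices, the loss and the fitted kurtosis are
\[
\dist(R^*,\hat R)=k^{-1/2}\min_{P\in\mathcal P(k)}\|\hat RR^{*\top}-P\|_\tF,\qquad
\hat\kappa=\frac1{nk}\sum_{i,j}(\hat Z\hat R^\top)_{ij}^4 .
\]
The loss never exceeds $\sqrt2$. Throughout, $\beta=8/(3\pi)$.

\begin{Theorem}\label{thm:main}
Assume \eqref{eq:model} and \eqref{eq:regime}. Then
\begin{equation}\label{eq:value}
\hat\kappa-3=(1+o_\bbP(1))\max\big\{\kappa-3,\ \beta^4k^2/n\big\},
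\end{equation}
and the following hold.
\begin{itemize}
\item If $\liminf n(\kappa-3)/k^2>\beta^4$, then $\dist(R^*,\hat R)\to0$ in probability.
\item If $\limsup n(\kappa-3)/k^2<\beta^4$, then $\dist(R^*,\hat R)\to\sqrt2$ in probability. Moreover, for each fixed $\delta>0$, all but $o_\bbP(k)$ fitted axes have the following property: the absolute cosine between the axis and one observation is within $\delta$ of $\beta$, and its absolute cosine with every other observation is at most $\delta$.
\end{itemize}
\end{Theorem}

There is thus no range of $n(\kappa-3)/k^2$ in which Varimax recovers the factors partially. Below the threshold it memorizes about $k$ observations, one per axis, each at an angle of about $32^\circ$; distinct axes use distinct observations because $2\beta^2>1$. By \eqref{eq:value}, the two phases can be told apart from the output, by comparing $\hat\kappa-3$ with $\beta^4k^2/n$. The next theorem shows that the competing solutions leave no first-order trace above the threshold, however small the fixed margin is.

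\begin{Theorem}\label{thm:rate}
Assume \eqref{eq:model}, \eqref{eq:regime} and $\liminf n(\kappa-3)/k^2>\beta^4$. Define the skew-symmetric matrix $\Xi$ by
\[
\Xi_{lj}=\frac{1}{2n(\kappa-3)}\sum_{i=1}^n\big(Z_{il}Z_{ij}^3-Z_{il}^3Z_{ij}\big).
\]
There is a data-dependent $P\in\mathcal P(k)$ such that $H=R^*\hat R^\top P-I$ satisfies $\|H-\Xi\|_\tF\le o_\bbP(1)\|\Xi\|_\tF$. With $\sigma^2=(\bbE Z_{11}^6-\kappa^2)/2$, the following also hold.
\begin{itemize}
\item $\displaystyle \frac{n(\kappa-3)^2}{k}\,\dist^2(R^*,\hat R)=\sigma^2+o_\bbP(1)$.
\item If the law of $Z_{11}$ is fixed, then $H\to0$ in operator norm in probability, so every axis is recovered. For a pair $l\ne j$ drawn uniformly and independently of the data, $\sqrt n\,H_{lj}$ converges in law to $N(0,\sigma^2/(\kappa-3)^2)$.
\end{itemize}
\end{Theorem}

For a fixed law, the loss therefore falls from $\sqrt2$ to $O_\bbP(k^{-1/2})$ as $n$ crosses the threshold. The threshold is unaffected by the usual preprocessing. For a matrix $E$ with $n$ rows, put $\|E\|_{2\to4}=\sup_{\|u\|=1}n^{-1/4}\|Eu\|_4$.

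\begin{Corollary}\label{cor:robust}
Fix a law satisfying \eqref{eq:model}, and let $n/k^2\to\alpha\in(0,\infty)$. Let $\tilde R\in\mathcal O(k)$ maximize Kaiser's criterion $\sum_j\{\frac1n\sum_iY_{ij}^4-(\frac1n\sum_iY_{ij}^2)^2\}$ with $Y=(Z+E)R^*R^\top$, where $\|E\|_{2\to4}=o_\bbP(1)$. Then $\dist(R^*,\tilde R)$ tends in probability to $0$ if $\alpha(\kappa-3)>\beta^4$, and to $\sqrt2$ if $\alpha(\kappa-3)<\beta^4$. This covers centering, whitening and Kaiser's row normalization of $\hat Z$.
\end{Corollary}

The closest earlier result is that of Han and Zhang \cite{HZ}, who defeat the true rotation by putting $k/2$ observations into triangular form. We use their idea with a polar decomposition in place of the QR decomposition. The main work is to prove that nothing does better, including rotations that follow the factors in part and the observations in part. Such spikes are known as overlearning in independent component analysis \cite{SV}. Auddy and Yuan \cite{AY} proved that they defeat one-direction kurtosis maximization below the order $k^2$, while other estimators need only order $k$ observations for a fixed accuracy. Guarantees at unspecified constants are available for Bernoulli--Gaussian factors \cite{Zhai} and for a deflation variant of Varimax \cite{Bing}. Fixed-dimensional expansions like the one in Theorem \ref{thm:rate} appear in \cite{Miettinen}, and Jin \cite{Jin} classified the local maxima of the population criterion. The number $8/(3\pi)$ is the mean of the quarter-circle law, which also governs the rounding scheme of \cite{BKS}.

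Our results concern global maximizers, not the output of a local search. They leave open the behavior of the loss when $n(\kappa-3)/k^2\to\beta^4$, and the range $\kappa-3\lesssim(\log k)^3/k$. Up to logarithms, the latter is the range in which the first term of the bound in \cite{HZ} dominates.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Write $\eps=\kappa-3$, $\gamma=k^2/n$ and $G=Z/\sqrt k$, and let $z_i$ and $g_i$ be the rows of $Z$ and $G$. We use $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_*$ for the nuclear norm. Fix a small $\tau>0$, which is sent to zero at the end. Constants $C,c$ depend only on $c_0$ and $C_0$, while $o(\cdot)$ terms may depend on $\tau$. For a unit vector $u\in\bbR^k$ put
\begin{gather*}
v(u)=\frac1n\sum_{i=1}^n\ip{z_i}{u}^4,\qquad \bar v(u)=\bbE v(u)=3+\eps\|u\|_4^4,\\
I(u)=\{i:|\ip{g_i}{u}|>\tau\},\qquad S(u)=\sum_{i\in I(u)}\ip{g_i}{u}^4 .
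\end{gather*}
For $Q\in\mathcal O(k)$ with columns $u_1,\dots,u_k$, let $V(Q)=\sum_jv(u_j)$. Then $\hat Q=R^*\hat R^\top$ maximizes $V$, and $\hat\kappa=V(\hat Q)/k$.

We need three lemmas. The first says that the sampling error in $v$ comes from the few observations in $I(u)$.

\begin{Lemma}\label{lm:spikes}
With probability tending to one, the following hold uniformly over unit vectors $u$ and $j\in[k]$.
\begin{itemize}
\item[(i)] $\max_{i,i'}|\ip{g_i}{g_{i'}}-1_{\{i=i'\}}|=o(1)$ and $\max_ik^{-1}\sum_lZ_{il}^4\le C$.
\item[(ii)] $\sum_{i\in I(u)}\ip{g_i}{u}^2\le C$. In particular, $|I(u)|\le C\tau^{-2}$ and $S(u)\le C$.
\item[(iii)] $\gamma\max_i\ip{g_i}{u}^4-o(\eps+\gamma)\le v(u)-\bar v(u)\le\gamma S(u)+C\tau^2\gamma+o(\eps+\gamma)$.
\item[(iv)] For $p=2,3$, the average $n^{-1}\sum_iZ_{ij}^{4-p}\ip{z_i}{u}^p$ is within $o(\eps+\gamma)$ of its expectation.
\item[(v)] The matrix $W$ with entries $W_{lj}=n^{-1}\sum_iZ_{il}Z_{ij}^3-\kappa1_{\{l=j\}}$ has $\|W\|=o(\eps+\gamma)$.
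\end{itemize}
\end{Lemma}

The second lemma produces the constant. Define $h(0)=0$ and
\[
h(w)=\int_0^1\frac{w^2\,ds}{1+(w^2-1)s^2},\qquad w>0.
\]

\begin{Lemma}\label{lm:gauss}
The function $h$ is continuous on $[0,\infty)$, and $h(w)\le w^{4/3}$, with equality only at $w=0$ and $w=1$. If $X$ is a $k\times k$ matrix with independent $N(0,\Sigma/k)$ rows and $w_j=\Sigma_{jj}^{1/2}$, then
\[
\bbE\|X\|_*\le\beta\sum_{j=1}^k\Big(\frac14+\frac34h(w_j)\Big)+\frac2\pi .
\]
\end{Lemma}

The third lemma allows the observations to be treated as Gaussian, even when they are selected after seeing the data. Let $\mathcal D_L$ be the set of pairs $(A,B)\in\bbR^{k\times k}\times\bbR^{n\times k}$ whose entries lie in $[-L,L]$, with at most $L$ nonzero entries in each row and each column. Let $\Gamma\in\bbR^{n\times k}$ have i.i.d.\ $N(0,1/k)$ entries.

\begin{Lemma}\label{lm:universal}
For each fixed $L$, with probability tending to one,
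\[
\sup_{(A,B)\in\mathcal D_L}\Big|\,\|A+G^\top B\|_*-\bbE\|A+\Gamma^\top B\|_*\Big|=o(k).
\]
\end{Lemma}

We work on the events of Lemmas \ref{lm:spikes} and \ref{lm:universal}, with $L=C\tau^{-2}$.

\medskip\noindent\emph{A nuclear norm bound.} We claim that, uniformly over $(A,B)\in\mathcal D_L$,
\begin{equation}\label{eq:nuclear}
\|A+G^\top B\|_*\le\sum_{j=1}^k\Big(\frac14+\frac34h(w_j)\Big)+o(k),\qquad w_j^2=\|A_{:j}\|^2+\beta^2\|B_{:j}\|^2 .
\end{equation}
We replace the deterministic part $A$ by a Gaussian one, using the classical comparison of Haar and Gaussian matrices \cite{MP}. Let $\Gamma_0$ be a $k\times k$ matrix of i.i.d.\ $N(0,1/k)$ entries, independent of $\Gamma$, with polar decomposition $\Gamma_0=U|\Gamma_0|$. By rotational invariance, $U$ is independent of $|\Gamma_0|$ and $\bbE|\Gamma_0|=\beta_kI$, where $\beta_k=\bbE\|\Gamma_0\|_*/k$. By the quarter-circle law, $\beta_k\to\pi^{-1}\int_0^2x\sqrt{4-x^2}\,dx=\beta$. Since $U=\bbE[\Gamma_0/\beta_k\mid U]$, rotational invariance of $\Gamma$ and Jensen's inequality give
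\[
\bbE\|A+\Gamma^\top B\|_*=\bbE\|UA+\Gamma^\top B\|_*\le\bbE\|\beta_k^{-1}\Gamma_0A+\Gamma^\top B\|_*
\le\beta^{-1}\bbE\|\Gamma_0A+\beta\Gamma^\top B\|_*+o(k).
\]
The last step uses $\bbE\|\Gamma_0A\|_*\le\sqrt k\|A\|_\tF=O(k)$. The matrix $\Gamma_0A+\beta\Gamma^\top B$ has independent centered Gaussian rows with covariance $(A^\top A+\beta^2B^\top B)/k$. Lemmas \ref{lm:gauss} and \ref{lm:universal} now yield \eqref{eq:nuclear}.

\medskip\noindent\emph{The trade-off between factors and observations.} For $Q\in\mathcal O(k)$ define
\[
a(Q)=\frac1k\sum_{l,j}Q_{lj}^4,\qquad b(Q)=\frac1{k\beta^4}\sum_jS(u_j).
\]
Apply \eqref{eq:nuclear} to
\[
A_{lj}=Q_{lj}^3\,1_{\{|Q_{lj}|>\tau\}},\qquad B_{ij}=\beta^{-4}\ip{g_i}{u_j}^3\,1_{\{i\in I(u_j)\}}.
\]
This pair lies in $\mathcal D_L$, by Lemma \ref{lm:spikes}(ii) and because $\sum_j\ip{g_i}{u_j}^2=\|g_i\|^2\le2$. Put $t_j=\sum_l|A_{lj}|^{4/3}+\sum_i|\beta B_{ij}|^{4/3}$. Then
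\[
\sum_jt_j=\ip{Q}{A+G^\top B}\le\|A+G^\top B\|_* ,
\]
and $h(w_j)\le w_j^{4/3}\le t_j$, since the $\ell_2$ norm is at most the $\ell_{4/3}$ norm. Rearranging \eqref{eq:nuclear} gives
\begin{equation}\label{eq:deficit}
\sum_jt_j+3\sum_j\big(t_j-h(w_j)\big)\le k+o(k).
\end{equation}
The same derivation is valid with $A=0$. The entries of $Q$ omitted from $A$ contribute at most $\tau^2$ to $a(Q)$. Hence
\begin{equation}\label{eq:tradeoff}
a(Q)+b(Q)\le1+\tau^2+o(1)\qquad\text{for all }Q\in\mathcal O(k).
\end{equation}

\medskip\noindent\emph{The maximal value.} By the lower bound in Lemma \ref{lm:spikes}(iii), $V(I)/k-3\ge\eps-o(\eps+\gamma)$. Next let $G_0$ consist of the first $k$ rows of $G$. Lemma \ref{lm:universal}, with $A=0$ and $B=[I\ 0]^\top$, shows that $\|G_0\|_*=\beta k+o(k)$. Choose $Q^\dagger\in\mathcal O(k)$ with $\tr(G_0Q^\dagger)=\|G_0\|_*$. By convexity, $\sum_j(G_0Q^\dagger)_{jj}^4\ge\beta^4k-o(k)$, so $V(Q^\dagger)/k-3\ge\beta^4\gamma-o(\eps+\gamma)$.

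Write $a=a(\hat Q)\in[0,1]$, $b=b(\hat Q)$ and $\Delta=C\tau^2(\eps+\gamma)$. The two lower bounds, the upper bound in Lemma \ref{lm:spikes}(iii), and \eqref{eq:tradeoff} show that, for large $k$,
\begin{equation}\label{eq:sandwich}
\max\{\eps,\beta^4\gamma\}-\Delta\le\hat\kappa-3\le\eps a+\beta^4\gamma b+\Delta\le\eps a+\beta^4\gamma(1-a)+2\Delta .
\end{equation}
As $\tau$ is arbitrary, this proves \eqref{eq:value}.

\medskip\noindent\emph{Above the threshold.} Suppose $\beta^4\gamma\le(1-\eta)\eps$ for a fixed $\eta>0$. Then \eqref{eq:sandwich} gives $1-a\le C\tau^2/\eta$, so $a\to1$ in probability. We convert this to the loss as in \cite[Lemma 1]{HZ}. The entries of $\hat Q$ whose squares exceed $1/2$ lie in distinct rows and columns. Choose $P\in\mathcal P(k)$ so that $Q=\hat QP$ has all such entries on the diagonal and has a nonnegative diagonal. Then $\rho_j=\|u_j-e_j\|$ satisfies $\rho_j^2=2(1-Q_{jj})\le2$, and
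\begin{equation}\label{eq:column}
1-\|u_j\|_4^4\ge1-\max_lQ_{lj}^2\ge\min\{1/2,\,1-Q_{jj}^2\}\ge\rho_j^2/4 .
\end{equation}
Thus $\dist^2(R^*,\hat R)\le k^{-1}\|Q-I\|_\tF^2\le4(1-a)\to0$.

\medskip\noindent\emph{Below the threshold.} Suppose $\eps\le(1-\eta)\beta^4\gamma$. Then \eqref{eq:sandwich} gives $a\le C\tau^2/\eta$ and $b\ge1-C\tau^2/\eta$. With $u_j$ the columns of $\hat Q$,
\[
2\ge\dist^2(R^*,\hat R)\ge2-\frac2k\sum_j\|u_j\|_\infty\ge2-2a^{1/4},
\]
so the loss tends to $\sqrt2$.

To describe the axes, use \eqref{eq:deficit} with $A=0$. Let $y_{ij}=\beta^{-1}|\ip{g_i}{u_j}|1_{\{i\in I(u_j)\}}$ and $y_j=\max_iy_{ij}$. Then $t_j=\sum_iy_{ij}^4$, $w_j^2=\sum_iy_{ij}^6$ and $k^{-1}\sum_jt_j=b$. Therefore
\begin{equation}\label{eq:nearequal}
\frac1k\sum_jt_j\ge1-C\tau^2/\eta,\qquad \frac1k\sum_j\big(t_j-h(w_j)\big)\le C\tau^2/\eta .
\end{equation}
Each triple $(t_j,y_j,w_j)$ belongs to the compact set
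\[
K=\{(t,y,w)\in[0,\infty)^3:\ y^4\le t\le C,\ w^2\le y^2t\},
\]
which does not depend on $\tau$. On $K$ we have $h(w)\le w^{4/3}\le t$. By Lemma \ref{lm:gauss}, the continuous function $t-h(w)$ vanishes on $K$ only at $(0,0,0)$ and $(1,1,1)$. So, for any $\delta'>0$, the second inequality in \eqref{eq:nearequal} puts all but a fraction $O_{\delta',\eta}(\tau^2)$ of the triples within $\delta'$ of one of these two points. The first inequality then leaves at most a fraction $\delta'+O_{\delta',\eta}(\tau^2)$ near the origin.

For a triple near $(1,1,1)$, the largest value of $|\ip{g_i}{u_j}|$ is close to $\beta$, and all the other values are at most $\max\{\tau,\beta(t_j-y_j^4)^{1/4}\}$. The cosine between the $i$th observation and the $j$th fitted axis is $\ip{g_i}{u_j}/\|g_i\|$, and $\|g_i\|=1+o(1)$. Letting $\tau\to0$ and then $\delta'\to0$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rate}]
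We keep the notation above. Since $\beta^{-4}=1.926\ldots<2$, we have $\gamma\le2\eps$ for large $k$. In particular, the errors $o(\eps+\gamma)$ in Lemma \ref{lm:spikes} are $o(\eps)$, and $\Xi=(W-W^\top)/(2\eps)$ has $\|\Xi\|=o(1)$.

Let $Q=I+H$ be any orthogonal matrix, and let $h_j$ be the columns of $H$, with $\rho_j=\|h_j\|$. Expand $\ip{z_i}{e_j+h_j}^4$ by the binomial theorem and subtract expectations. The linear terms sum to $4\ip HW$, and the quadratic and cubic terms are controlled by Lemma \ref{lm:spikes}(iv). As $H+H^\top=-H^\top H$, Lemma \ref{lm:spikes}(v) gives $\ip HW=\eps\ip H\Xi+o(\eps)\|H\|_\tF^2$. Hence
\begin{equation}\label{eq:expand}
\frac{V(Q)-V(I)}{\eps}=4\ip H\Xi+\sum_jD_j+o(1)\|H\|_\tF^2,\qquad
D_j=\|u_j\|_4^4-1+\frac{\rho_j^4}{\eps}(v-\bar v)\Big(\frac{h_j}{\rho_j}\Big),
\end{equation}
with $D_j=0$ when $\rho_j=0$. We have $\|u_j\|_4^4=1-2\rho_j^2+O(\rho_j^4)$, and $|v-\bar v|\le C\eps$ on the unit sphere by Lemma \ref{lm:spikes}(ii) and (iii). So
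\begin{equation}\label{eq:good}
|D_j+2\rho_j^2|\le C\tau^2\rho_j^2\qquad\text{whenever }\rho_j\le\tau .
\end{equation}
For $Q=e^\Xi$, all $\rho_j$ are $o(1)$ and $\|H-\Xi\|_\tF\le\|\Xi\|\,\|\Xi\|_\tF$. Thus \eqref{eq:expand} and \eqref{eq:good} give
\begin{equation}\label{eq:lower}
\eps^{-1}\big(\max V-V(I)\big)\ge(2-C\tau^2)\|\Xi\|_\tF^2 .
\end{equation}

Now let $Q=\hat QP$ be the maximizer normalized as in \eqref{eq:column}. We showed that $\|H\|_\tF^2=o(k)$ with probability tending to one. Hence the set $T=\{j:\rho_j>\tau\}$ has $|T|\le\tau^{-2}\|H\|_\tF^2=o(k)$. The columns in $T$ may gain from individual observations. We show that orthogonality makes the other columns pay for this gain. For $j\in T$ put $\mu_j=\sum_{l\notin T}Q_{lj}^2\le\min\{1,\rho_j^2\}$, and let $\mu=\sum_{j\in T}\mu_j$.

Fix $j\in T$, let $J=I(h_j/\rho_j)$, and let $G_J$ consist of the rows of $G$ in $J$. Since $|J|\le C\tau^{-2}$, Lemma \ref{lm:spikes}(i) gives $\|G_J\|\le1+o(1)$. With the Cauchy--Schwarz inequality, it also gives $\sum_{l\in T}G_{il}^2\le C(|T|/k)^{1/2}=o(1)$ for every $i$. Splitting $h_j$ into its coordinates outside and inside $T$, we obtain $\|G_Jh_j\|\le(1+o(1))\sqrt{\mu_j}+o(1)\rho_j$. Therefore
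\[
\rho_j^4S(h_j/\rho_j)\le\|G_Jh_j\|^4\le\mu_j+o(1)\rho_j^2 .
\]
By \eqref{eq:column}, Lemma \ref{lm:spikes}(iii) and $\gamma\le2\eps$,
\begin{equation}\label{eq:bad}
D_j\le-\rho_j^2/4+2\mu_j+C\tau^2\rho_j^2,\qquad j\in T.
\end{equation}

Let $H^\circ$ be $H$ with the rows and columns in $T$ set to zero. The two off-diagonal blocks $Q_{T,T^c}$ and $Q_{T^c,T}$ of an orthogonal matrix have the same Frobenius norm. Hence
\[
\sum_{j\notin T}\rho_j^2=\|H^\circ\|_\tF^2+\mu,\qquad
\|H-H^\circ\|_\tF^2=\mu+\sum_{j\in T}\rho_j^2\le2\sum_{j\in T}\rho_j^2 .
\]
When we sum \eqref{eq:good} and \eqref{eq:bad}, the terms $\pm2\mu$ cancel. Also $H-H^\circ$ has rank at most $2|T|$, so
\[
|\ip{H-H^\circ}{\Xi}|\le\|\Xi\|\sqrt{2|T|}\,\|H\|_\tF=o(1)\|H\|_\tF^2 .
\]
Substituting in \eqref{eq:expand},
\begin{align*}
\eps^{-1}\big(V(Q)-V(I)\big)
&\le4\ip{H^\circ}{\Xi}-2\|H^\circ\|_\tF^2-\tfrac18\|H-H^\circ\|_\tF^2+C\tau^2\|H\|_\tF^2\\
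&=2\|\Xi\|_\tF^2-2\|H^\circ-\Xi\|_\tF^2-\tfrac18\|H-H^\circ\|_\tF^2+C\tau^2\|H\|_\tF^2\\
&\le2\|\Xi\|_\tF^2-\tfrac1{16}\|H-\Xi\|_\tF^2+C\tau^2\|H\|_\tF^2 .
\end{align*}
Comparison with \eqref{eq:lower} gives $\|H-\Xi\|_\tF\le C\tau\|\Xi\|_\tF$ for all small $\tau$. This proves the expansion.

For $l\ne j$, we have $\bbE\Xi_{lj}^2=\sigma^2/(n\eps^2)$ and $\bbE\Xi_{lj}^4\le C/(n\eps^2)^2$. Entries with disjoint index pairs are independent, so Chebyshev's inequality gives $n\eps^2k^{-2}\|\Xi\|_\tF^2=\sigma^2+o_\bbP(1)$. If $P'\in\mathcal P(k)$ differs from $I$ in $r$ columns, then $\|I-P'\|_\tF^2\ge2r$ and $|\ip{\Xi}{I-P'}|\le2r\|\Xi\|$. Thus $\|I+\Xi-P'\|_\tF\ge\|\Xi\|_\tF$ once $\|\Xi\|\le1/2$. It follows that $\sqrt k\,\dist(R^*,\hat R)=(1+o_\bbP(1))\|\Xi\|_\tF$, which proves the first item.

For a fixed law, $\|\Xi\|_\tF^2=O_\bbP(k^2/n)=O_\bbP(1)$. Hence $\|H\|\le\|\Xi\|+\|H-\Xi\|_\tF=o_\bbP(1)$. A uniformly chosen off-diagonal entry of $H-\Xi$ is $o_\bbP(n^{-1/2})$, and the central limit theorem for $\Xi_{lj}$ gives the second item.
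\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:robust}]
Here $\eps$ and $\gamma$ are of constant order. Lemma \ref{lm:spikes} gives $\|Z\|_{2\to4}=O_\bbP(1)$, and $\|Z^\top Z/n-I\|=o_\bbP(1)$ by \cite[Theorem 4.6.1]{Vershynin}. By the triangle inequality, uniformly over unit $u$,
\[
n^{-1}\|(Z+E)u\|_4^4=v(u)+o_\bbP(1),\qquad n^{-1}\|(Z+E)u\|^2=1+o_\bbP(1).
\]
So $V(R^*\tilde R^\top)\ge\max V-o_\bbP(k)$. This suffices for \eqref{eq:sandwich}, and hence for both conclusions about the loss.

Centering subtracts from each row a vector of norm $O_\bbP(\sqrt{k/n})$. Whitening multiplies on the right by a matrix within $o_\bbP(1)$ of $I$ in operator norm. Normalizing the rows to length $\sqrt k$ multiplies them by factors that are uniformly $1+o_\bbP(1)$. Each operation commutes with multiplication by $R^*$ and changes $Z$ by $o_\bbP(1)$ in the norm $\|\cdot\|_{2\to4}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lm:spikes}]
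We split the projections into moderate and large ones, as in \cite{ALPT}. Let $M=C_1\sqrt{\log k}$ with $C_1$ a large constant, and let $\chi(x)$ be $x$ clipped to $[-M,M]$. With probability tending to one, $\max_{i,j}|Z_{ij}|\le M$. Part (i) follows from a union bound, using Bernstein's inequality for the inner products and Hoeffding's inequality for the variables $\chi(Z_{il})^4$.

For a fixed set $J$ of rows, $\|Z_J\|\le C(\sqrt k+\sqrt{|J|}+t)$ with probability at least $1-2e^{-t^2}$ \cite[Theorem 4.4.5]{Vershynin}. Take $t^2=2|J|\log n$ and a union bound over nonempty $J$. With probability tending to one,
\[
\|Z_J\|^2\le C_2(k+|J|\log k)\qquad\text{for all }J,
\]
where $C_2$ does not depend on $C_1$. Let $J(u)=\{i:|\ip{z_i}{u}|>M\}$, and take $C_1^2\ge2C_2$. Then $|J(u)|M^2\le C_2k+|J(u)|M^2/2$, and so
\begin{equation}\label{eq:large}
\sum_{i\in J(u)}\ip{z_i}{u}^2\le2C_2k\qquad\text{for all unit }u .
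\end{equation}
Since $I(u)\subset J(u)$ for large $k$, this proves (ii).

For $p\in\{2,3,4\}$ and $j\in[k]$, consider the clipped average $n^{-1}\sum_i\chi(Z_{ij})^{4-p}\chi(\ip{z_i}{u})^p$. Each summand is a $4M^3$-Lipschitz function of $\ip{z_i}{u}$ that vanishes at zero. By symmetrization and the contraction principle \cite[Theorem 4.12]{LT}, the supremum over $u$ of its deviation from its mean has expectation at most $CM^3\sqrt{k/n}$. Changing one row changes this supremum by at most $2M^4/n$. By the bounded differences inequality, it is at most $CM^3\sqrt{k/n}$ for all $p$ and $j$, except with probability $3k\exp(-ck/M^2)$. Assumption \eqref{eq:regime} gives
\begin{equation}\label{eq:small}
M^3\sqrt{k/n}=\frac{M^3\sqrt{\eps\gamma}}{\sqrt{k\eps}}=o(\eps+\gamma).
\end{equation}
For large $C_1$, clipping changes the expectations by $O(k^{-3})=o(\eps)$. It changes the empirical averages only through the indices in $J(u)$. For $p=2,3$, by \eqref{eq:large}, this change is at most $CM^{4-p}k^{p/2}/n=o(\gamma)$, which proves (iv). For $p=4$ the change is $n^{-1}\sum_{i\in J(u)}(\ip{z_i}{u}^4-M^4)$. This is at least $\gamma\max_i\ip{g_i}{u}^4-M^4/n$. It is at most
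\[
\gamma S(u)+\frac{\tau^2k}{n}\sum_{i\in J(u)}\ip{z_i}{u}^2\le\gamma S(u)+C\tau^2\gamma,
\]
which proves (iii).

For (v), put $Y_{ij}=\chi(Z_{ij})^3$, so that $W=Z^\top Y/n-\kappa I$ when $\max|Z_{ij}|\le M$. The $Y_{ij}$ are independent, satisfy $|Y_{ij}|\le M^2|Z_{ij}|$, and have mean $O(k^{-3})$. For unit vectors $u,u'$, the product $\ip{z_i}{u}\ip{Y_{i:}}{u'}$ therefore has sub-exponential norm at most $CM^2$. Also $\bbE Z^\top Y/n=(\kappa+O(k^{-3}))I$. Bernstein's inequality on a pair of $1/4$-nets of the sphere gives $\|W\|\le CM^2\sqrt{k/n}+O(k^{-3})$ with probability tending to one. Now use \eqref{eq:small}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lm:gauss}]
Let $w>0$ and $d=w^2-1$. Since $(1+x)^{1/3}\le1+x/3$ for $x>-1$, with equality only at $x=0$,
\[
\frac{\partial}{\partial s}\,\frac{s}{(1+ds^2)^{1/3}}=\frac{1+ds^2/3}{(1+ds^2)^{4/3}}\ge\frac1{1+ds^2},\qquad 0\le s\le1.
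\]
Integrating gives $h(w)\le w^2(1+d)^{-1/3}=w^{4/3}$, strictly unless $w=1$. This also gives continuity at zero. (The inequality is a form of the classical bounds $(\sin x/x)^3\ge\cos x$ on $(0,\pi/2)$ and $(\sinh x/x)^3\ge\cosh x$; see \cite{Mitrinovic}.)

Since $\int_0^\infty\log(1+s^2/t^2)\,dt=\pi s$ for $s\ge0$,
\begin{equation}\label{eq:logdet}
\|X\|_*=\frac1\pi\int_0^\infty\log\det(I+X^\top X/t^2)\,dt .
\end{equation}
We bound the integrand by a finite-dimensional version of the formula for the Shannon transform \cite{TV}. For $J\subset[k]$ of size $r$, the mean of a Wishart determinant is
\[
\bbE\det\big((X^\top X)_{JJ}\big)=\det(\Sigma_{JJ})\prod_{i=0}^{r-1}(1-i/k).
\]
For any $m\in(0,1)$,
\[
\sum_{i=0}^{r-1}\log\frac{1-i/k}{m}\le\log\frac1m+k\int_m^1\log\frac xm\,dx=-\log m+k(m-1-\log m).
\]
Expanding the determinant in principal minors, we obtain
\[
\bbE\det(I+X^\top X/t^2)\le m^{-1}e^{k(m-1-\log m)}\det(I+m\Sigma/t^2).
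\]
By the inequalities of Jensen and Hadamard,
\begin{equation}\label{eq:shannon}
\bbE\log\det(I+X^\top X/t^2)\le\sum_j\log(1+mw_j^2/t^2)+k(m-1-\log m)-\log m .
\end{equation}
Choose $m=m(t)$ by $t=m/\sqrt{1-m}$. This is an increasing bijection from $(0,1)$ to $(0,\infty)$, and $m/t^2=(1-m)/m$. Integrate each term of \eqref{eq:shannon} by parts, noting that the boundary terms vanish:
\begin{align*}
\int_0^\infty\log\Big(1+w^2\frac{1-m}{m}\Big)dt&=\int_0^1\frac{w^2\,dm}{\sqrt{1-m}\,\big(m+w^2(1-m)\big)}=2h(w),\\
\int_0^\infty(m-1-\log m)\,dt&=\int_0^1\sqrt{1-m}\,dm=\frac23,\\
\int_0^\infty(-\log m)\,dt&=\int_0^1\frac{dm}{\sqrt{1-m}}=2 .
\end{align*}
The first line uses the substitution $m=1-s^2$. By \eqref{eq:logdet}, $\bbE\|X\|_*\le\pi^{-1}\big(2\sum_jh(w_j)+2k/3+2\big)$, which is the claimed bound.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lm:universal}]
In this proof, constants may depend on $L$. For $(A,B)\in\mathcal D_L$, the function $F(Z)=\|A+Z^\top B/\sqrt k\|_*$ is convex and depends on at most $Lk$ rows of $Z$. It is Lipschitz in the Frobenius norm, with constant $\|B\|_\tF/\sqrt k\le C$.

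Let $M=C_1\sqrt{\log k}$ as before. Conditioning every entry of $Z$ on $|Z_{ij}|\le M$ changes the law of $Z$ by $o(1)$ in total variation. It changes the mean and variance of each entry by $O(k^{-3})$, so standardizing the entries again changes $F$ by $o(1)$, uniformly over $\mathcal D_L$. We may therefore assume that the entries are i.i.d.\ with mean zero and variance one, and that $|Z_{ij}|\le2M$ and $\bbE|Z_{ij}|^3\le C$.

Talagrand's inequality \cite[Theorem 2.1.13]{Tao} states that a convex $1$-Lipschitz function of independent variables bounded by $K$ deviates from its mean by more than $\lambda K$ with probability at most $Ce^{-c\lambda^2}$. Hence
\[
\bbP\big(|F-\bbE F|>k^{3/4}\big)\le C\exp(-ck^{3/2}/\log k).
\]
Round the entries of $A$ and $B$ toward zero to multiples of $1/k$. This changes $F$ by $O(M)$, and leaves at most $\exp(Ck\log k)$ pairs, because $n\le k^{C_0}$. A union bound gives $\sup_{\mathcal D_L}|F-\bbE F|=o(k)$ with probability tending to one.

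It remains to compare expectations, which we do by Lindeberg's method \cite{Chatterjee}. Put $f_t(X)=\log\det(I+X^\top X/t^2)$, and let $\tilde X=\left(\begin{smallmatrix}0&X\\X^\top&0\end{smallmatrix}\right)$. Then $f_t(X)=\log|\det(\tilde X-{\rm i}tI)|-2k\log t$. The third derivative of $f_t$ in a rank-one direction $N$ is
\[
2\,{\rm Re}\,\tr\big[\big((\tilde X-{\rm i}tI)^{-1}\tilde N\big)^3\big],
\]
which is at most $4\|N\|^3/t^3$ in absolute value. Changing $Z_{il}$ moves $X=A+G^\top B$ in the direction $N=e_lB_{i:}/\sqrt k$, whose norm is at most $Ck^{-1/2}$. Replace the at most $Lk^2$ relevant entries of $Z$ by standard Gaussian variables, one at a time. The first two moments agree, so Taylor's theorem gives
\[
\big|\bbE f_t(A+G^\top B)-\bbE f_t(A+\Gamma^\top B)\big|\le C\sqrt k/t^3 .
\]
For either matrix, $\bbE\|X\|_\tF^2\le Ck$, so $0\le\bbE f_t(X)\le k\log(1+C/t^2)$ by Jensen's inequality. In \eqref{eq:logdet}, use the second bound for $t\le\zeta$ and the first for $t>\zeta$, where $\zeta\in(0,1)$. This gives
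\[
\big|\bbE\|A+G^\top B\|_*-\bbE\|A+\Gamma^\top B\|_*\big|\le Ck\sqrt\zeta+C\sqrt k/\zeta^2 .
\]
Taking $\zeta=k^{-1/5}$ makes the right-hand side $O(k^{9/10})$, uniformly over $\mathcal D_L$.
\end{proof}

\end{document}
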